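# Randomization and cutting planes in problems with functional constraints: mirror descent with an optimal number of constraint checks

Claude

*Autonomous unpublished manuscript*

**Abstract**
We show that in convex programming the objective and the constraints can be paid for separately. One method uses the optimal, dimension-free number of stochastic gradients of the objective and checks the constraints only $O(n\ln(1/\varepsilon))$ times in total. Moreover, in any geometry where some method finds an $\varepsilon$-feasible point with $O(\varepsilon^{-r})$ checks, $r>1$, optimization needs only $O(\varepsilon^{-r})$ checks, with the same optimal number of gradients. No Slater condition is required.

**Keywords:** mirror descent, randomization, functional constraints, cutting planes, separation of oracle complexities, sparsity, large deviations.

## 1. Introduction

Anikin, Gasnikov and Gornov [1] carried the switching scheme of Polyak and Nemirovski–Yudin [2, 3] over to randomized mirror descent (MD); see also [4]. In their method the gradient is replaced by a cheap unbiased estimate, but the constraints are evaluated exactly at every iteration. In their examples the main expense is the search for the largest of many functions, and sparsity is used to make each search cheaper. They also note that the accuracy $\varepsilon_f$ in the objective and the accuracy $\varepsilon_g$ in the constraints may be chosen independently. This raises the question of how often the constraints have to be looked at.

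There are two evident lower bounds. A method needs at least as many gradients as it would without constraints. It also needs at least as many checks as it would without an objective, a number we denote by $N_{\rm feas}(\varepsilon_g)$. Earlier methods do not reach both bounds when checks are best spent on cutting planes. For a nonsmooth stochastic objective in dimension $n$, up to logarithms, the situation is as follows.

- Switching MD takes $\varepsilon^{-2}$ gradients and $\varepsilon^{-2}$ checks.
- Cutting planes with mini-batches take $n$ checks but $n\varepsilon^{-2}$ gradients (compare [5]).
- The method of [6] takes $\varepsilon^{-2}$ gradients and $\varepsilon^{-1}$ projections, which gives $n\varepsilon^{-1}$ checks.
- The projection-free methods developed and surveyed in [7] call a separation oracle at every iteration. Their rates depend polynomially on $n$ or on the asphericity of the feasible set.

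Gradient sliding [8, 9] does separate two oracle complexities, but it treats both parts of the problem by gradient-type methods.

We prove that the two lower bounds are attained together. With probability $1-\sigma$ and bounded noise, our method uses
$$O\left(1+\sqrt{\frac{LR^2}{\varepsilon_f}}+\frac{M^2R^2}{\varepsilon_f^2}\ln\frac e\sigma\right)$$
stochastic gradients, in the notation of Section 2. The number of checks does not depend on the objective, on $\varepsilon_f$ or on $\sigma$. It is $O(n\ln(1/\varepsilon_g))$. It is also of order $N_{\rm feas}(\varepsilon_g)$ for every domain and every class of constraints whose feasibility complexity grows like a power $\varepsilon_g^{-r}$ with $r>1$. For $r=1$ we lose a squared logarithm. These results count oracle calls, and auxiliary problems that need no oracle are assumed to be solved exactly.

The closest techniques known to us are in [10] and [11]. The first combines cutting planes with a barrier of an outer approximation, for a known linear objective. The second confines stochastic steps to a small ball, so that one expensive evaluation serves many steps, although it also evaluates individual functions in between.

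The paper is organized as follows. Section 2 presents accelerated randomized MD in a form that allows the prox-function to change. Section 3 adds the constraints and shows that a single midpoint inequality for a barrier bounds the number of checks. Section 4 constructs such barriers, first from inscribed ellipsoids and then for an arbitrary geometry, and applies them to sparse constraints on the simplex.

## 2. Randomized mirror descent with a variable prox-function

Let $Q\subset\mathbb R^n$ be compact and convex. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a continuous prox-function $d:Q\to[0,R^2]$ that is 1-strongly convex in this norm. The diameter of $Q$ is then at most $2\sqrt2R\le3R$.

The objective $f$ is convex on $Q$, and $\nabla f$ is a fixed choice of subgradient. A call at $x\in Q$ returns $\nabla f(x)+\xi$. We assume the following.

1. For all $x,y\in Q$ we have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+M\|y-x\|$.
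2. Conditionally on the past, $E\xi=0$ and $E\|\xi\|_*^2\le M^2$.

For exponential bounds on large deviations we add a third condition.

3. Almost surely $\|\xi\|_*\le M$.

The assumptions on the objective in [1] imply these with $L=0$ and $M$ doubled.

Call $F:Q\to\mathbb R\cup\{+\infty\}$ a *model* if it is lower semicontinuous, 1-strongly convex and finite somewhere. A model has a unique minimizer $c$, its *centre*. Its *excess* $\omega=F-\min F$ satisfies $\omega(x)\ge\frac12\|x-c\|^2$. Hence $F(x)+\langle v,x-c\rangle\ge\min F-\frac12\|v\|_*^2$ for any $v$. Applying this repeatedly gives, for all $x\in Q$,
$$F(x)+\sum_{t=1}^B\langle v_t,x-u_{t-1}\rangle\ \ge\ \min F-\frac12\sum_{t=1}^B\|v_t\|_*^2,\tag{1}$$
where $u_{t-1}$ is the centre of $F+\langle v_1+\dots+v_{t-1},\cdot\rangle$.

We shall need a rule for choosing a step length. Let $\phi$ be convex, lower semicontinuous and finite wherever the model $F$ is finite. Put $x_s=\arg\min(F+s\phi)$. For any $\gamma,\bar s>0$ there is $s\in(0,\bar s]$ such that
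$$\omega(x_s)\le\gamma/2,\qquad\text{with equality if }s<\bar s.\tag{2}$$

To see this, note that $\min(\omega+s\phi)$ is finite and concave in $s$, hence continuous for $s>0$. If $s_i\to s>0$, every limit point of $x_{s_i}$ minimizes $\omega+s\phi$, so $x_{s_i}\to x_s$. The sum $\omega(x_{s_i})+s_i\phi(x_{s_i})$ converges to $\omega(x_s)+s\phi(x_s)$. The lower limit of each term is at least the corresponding limiting term, so $\omega(x_{s_i})\to\omega(x_s)$. Finally, $\omega(x_s)\le s(\phi(c)-\min\phi)\to0$ as $s\to0$. The intermediate value theorem gives (2).

We now recall the accelerated method, a dual-averaging form of [12]. Let $\alpha>0$ satisfy $8\alpha L\le1$, and put $\alpha_k=\alpha k$ and $A_k=\alpha_1+\dots+\alpha_k$, with $A_0=0$. Given $\bar x_{k-1}\in Q$, define
$$h_k(z)=A_k f\left(\frac{A_{k-1}\bar x_{k-1}+\alpha_kz}{A_k}\right)-A_{k-1}f(\bar x_{k-1}).\tag{3}$$
By convexity, $h_k\le\alpha_kf$. A stochastic gradient of $h_k$ costs one call. Since $\alpha_k^2/A_k\le2\alpha$, the function $h_k$ satisfies conditions 1 and 2 with constants $2\alpha L$ and $\alpha_kM$. If $s_i\ge0$ and $S=\sum s_i\le1$, Jensen's inequality gives
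$$A_{k-1}f(\bar x_{k-1})+\sum_is_ih_k(z_i)\ \ge\ (A_{k-1}+S\alpha_k)\,f\left(\frac{A_{k-1}\bar x_{k-1}+\alpha_k\sum_i s_iz_i}{A_{k-1}+S\alpha_k}\right).\tag{4}$$
These properties of $h_k$ hold for any $\alpha>0$.

Take a model with centre $c$ and excess $\omega$, and request a stochastic gradient of $h_k$ at $c$. Let $\ell_k\le h_k$ be the exact linearization at $c$, and let $\hat\ell_k=\ell_k+\alpha_k\langle\xi_k,\cdot-c\rangle$ be the noisy one. Using $8\alpha L\le1$ and $ab\le b^2/8+2a^2$, we obtain
$$h_k\le\hat\ell_k+\tfrac12\omega+q_k,\qquad q_k=4\alpha_k^2\left(M^2+\|\xi_k\|_*^2\right).\tag{5}$$

The method starts from a model $F_0$ with $\min F_0=0$. At step $k$ it linearizes $h_k$ at the centre $c_{k-1}$ of $F_{k-1}$ and sets
$$F_k=F_{k-1}+\hat\ell_k,\qquad \bar x_k=(A_{k-1}\bar x_{k-1}+\alpha_kc_k)/A_k.$$
Constant terms do not affect the centres, so values of $f$ are never needed. By (5), $\min F_k\ge\min F_{k-1}+h_k(c_k)-q_k$. The values $h_k(c_k)$ telescope. After $B$ steps we therefore have, for all $x\in Q$,
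$$A_Bf(\bar x_B)\le F_0(x)+\sum_{k=1}^B\ell_k(x)+\sum_{k=1}^B\alpha_k\langle\xi_k,x-c_{k-1}\rangle+\sum_{k=1}^Bq_k.\tag{6}$$
Here $\sum\ell_k$ is an affine minorant of $A_Bf$. Its gradient is $\sum\alpha_k\nabla f(y_k)$, where $y_k$ are the points at which the oracle was called. The point $\bar x_B$ lies in the domain of $F_0$.

## 3. Randomized mirror descent with rare checks of the functional constraints

Consider the problem
$$f(x)\to\min_{x\in Q,\ g(x)\le0},\qquad g=\max_{i=1,\dots,m}g_i,\tag{7}$$
with solution $x_*$ and optimal value $f_*$. The functions $g_i$ are convex, and their subgradients lie in a known bounded symmetric set $\mathcal A$. We seek $\bar x\in Q$ such that, with probability at least $1-\sigma$,
$$f(\bar x)-f_*\le\varepsilon_f,\qquad g(\bar x)\le\varepsilon_g.\tag{8}$$

A *check* of $z\in Q$ accepts $z$ if $g(z)\le\varepsilon_g$. Otherwise it rejects $z$ and returns a subgradient $a\in\mathcal A$ of some $g_i$ with $g_i(z)>\varepsilon_g$. The *cut* $(z,a)$ then satisfies
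$$\langle a,x_*-z\rangle\le-\varepsilon_g.\tag{9}$$
Checks are the only access to the constraints.

A *barrier with budget* $N\in\{1,2,\dots\}$ is a rule that assigns to each list $H$ of cuts a convex lower semicontinuous function $b_H:Q\to[0,+\infty]$. We require the following for every list $H$ that can occur, where $H'$ is $H$ followed by a cut $(z,a)$.

- **B1.** $b_H(x_*)\le N$.
- **B2.** $b_{H'}\ge b_H$.
- **B3.** $b_{H'}(x)+b_H(z)\ge2b_H\left(\frac{x+z}2\right)+1$ for all $x\in Q$.

Fix such a barrier and put $\gamma=R^2/N$. The purpose of B3 is to make a cut useful even when it is not made at the centre. Let $F=\gamma b_H+\psi$ be a model with $\psi$ convex, and let $F'=\gamma b_{H'}+\psi$. Then $F'(x)+F(z)\ge2F(\frac{x+z}2)+\gamma\ge2\min F+\gamma$. Consequently
$$F(z)\le\min F+\gamma/2\quad\Longrightarrow\quad\min F'\ge\min F+\gamma/2.\tag{10}$$

**The method.** Put $\lambda_\sigma=1/\sigma$ in general, and $\lambda_\sigma=\ln(e/\sigma)$ under condition 3. Let
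$$T=1+\left\lceil40\sqrt{\frac{LR^2}{\varepsilon_f}}+C\,\frac{M^2R^2}{\varepsilon_f^2}\lambda_\sigma\right\rceil,\tag{11}$$
where $C=5\cdot10^6$; we do not optimize constants. Set $K=\min\{T,N\}$ and choose $\alpha$ so that $A_K=3R^2/\varepsilon_f$. Then
$$\alpha\le\frac{6R^2}{\varepsilon_fK^2},\qquad\alpha_k\le\frac{6R^2}{\varepsilon_fK}\quad(k\le K).\tag{12}$$

The method keeps a list $H$, initially empty, and a vector $\theta$, initially zero. They define the model
$$F=d+\gamma b_H+\langle\theta,\cdot\rangle.$$
The run consists of stages $k=1,\dots,K$, and stage $k$ works with the function $h_k$ of (3). A stage consists of rounds with one check each. Every accepted point $z_i$ receives a *share* $s_i>0$, and the stage ends when its shares add up to 1. At that moment we set $\bar x_k=(A_{k-1}\bar x_{k-1}+\alpha_k\sum s_iz_i)/A_k$.

The method stops after $K$ stages or $25N$ rounds, whichever comes first. It returns the average $\bar x$ of all accepted points with weights $s_i\alpha_k$. Denote the sum of these weights by $A$. If $A>0$, then $g(\bar x)\le\varepsilon_g$ by convexity.

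We follow the potential
$$\Phi=\min_{x\in Q}\{d(x)+\gamma b_H(x)+\langle\theta,x-x_*\rangle\}.$$
Initially $\Phi\ge0$, and by B1 always $\Phi\le2R^2$. We shall arrange that a stage with $j$ checks, whether complete or interrupted, increases $\Phi$ by
$$\Delta\Phi\ \ge\ \sum_is_i\big(h_k(z_i)-\alpha_kf_*\big)+\frac\gamma8\,j-\frac\gamma4-\sum_t\chi_t.\tag{13}$$
The last sum has one term for each gradient call of the stage, of the form
$$\chi_t=w_t\langle\xi_t,p_t\rangle+36w_t^2\left(M^2+\|\xi_t\|_*^2\right),\qquad0\le w_t\le\frac{12R^2}{\varepsilon_fT},\quad\|p_t\|\le3R.\tag{14}$$
Both $w_t$ and $p_t$ are determined before the call, with one exception noted below. The rounds depend on which budget is smaller.

**The case $T\le N$: one gradient per stage.** Here $K=T$, and (11), (12) give $8\alpha L\le1$. Let $c$ and $\omega$ be the centre and excess of $F$ at the start of stage $k$. Request a stochastic gradient of $h_k$ at $c$ and put $\phi=2\hat\ell_k+\omega$. This function stays fixed during the stage. By (5), $\phi\ge2(h_k-q_k)$.

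Introduce a working model $\tilde F$, initially equal to $\omega$. In each round, apply (2) to $\tilde F$ and $\phi$, with $\bar s$ equal to the share not yet assigned, and check $x_s$.

- If $x_s$ is rejected, append the cut to $H$ and update the term $\gamma b_H$ of $\tilde F$.
- If $x_s$ is accepted, give it the share $s$ and add $s(\phi-\phi(x_s))$ to $\tilde F$.

A rejection raises $\min\tilde F$ by at least $\gamma/2$, by (10). After an acceptance the new minimum equals the old value $\tilde F(x_s)$. By (2), it has risen by $\gamma/2$ unless the round completes the stage, and in that round it does not fall.

Let $S=\sum s_i$, and let $\omega'$ be $\omega$ with the current barrier in place of the initial one. After $j$ rounds,
$$\omega'+S(2\hat\ell_k+\omega)-\sum_is_i\phi(z_i)=\tilde F\ge\frac\gamma2(j-1).$$
By B2 we have $S\omega\le\omega\le\omega'$. Dividing by two gives
$$\omega'+S\hat\ell_k\ \ge\ \sum_is_ih_k(z_i)-q_k+\frac\gamma4(j-1).$$

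At the end of the stage, add $S\nabla\hat\ell_k$ to $\theta$. Then $\Delta\Phi=\min(\omega'+S\hat\ell_k)-S\hat\ell_k(x_*)$, while
$$\hat\ell_k(x_*)\le\alpha_kf_*+\alpha_k\langle\xi_k,x_*-c\rangle.$$
This proves (13) with $w=\alpha_k$ and $p=S(x_*-c)$. In a complete stage $S=1$. In an interrupted last stage the factor $S\in[0,1]$ may depend on $\xi_k$, which is the exception mentioned above.

**The case $T>N$: many gradients per check.** Here $K=N$, and we put $B=\lceil T/N\rceil$. There are two difficulties. Unchecked points may be infeasible and have values far below $f_*$, so their gradients cannot simply be accumulated. On the other hand, keeping only the gradients that led to an accepted point biases them. We therefore use one sample to choose the point and its share, and a second sample to update the model.

Let $\omega$ be the excess of $F$ at the start of a round of stage $k$, and let $Q_\gamma=\{\omega\le\gamma/2\}$. Run $B$ steps of the method of Section 2 with the following data:

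- the objective is $8h_k$, whose constants are $16\alpha L$ and $8\alpha_kM$;
- the initial model equals $\omega$ on $Q_\gamma$ and $+\infty$ elsewhere;
- the weights are $2t/(B(B+1))$, $t=1,\dots,B$, which sum to one.

The required condition on the weights is $256\alpha L\le B(B+1)$. It follows from (11), (12) and $BK\ge T$.

Put $w_t=2t\alpha_k/(B(B+1))$; these numbers satisfy the bound in (14). Dividing (6) by 8, we obtain a point $z\in Q_\gamma$ such that
$$h_k(z)\le\tfrac18\omega(x)+\ell(x)+\eta(x)+q\qquad(x\in Q_\gamma).\tag{15}$$
Here $\ell\le h_k$ is affine, $y_t$ are the points at which $f$ was queried, and
$$\nabla\ell=\sum_tw_t\nabla f(y_t),\qquad\eta(x)=\sum_tw_t\langle\xi_t,x-c_{t-1}\rangle,\qquad q=32\sum_tw_t^2(M^2+\|\xi_t\|_*^2).$$

Define the error of the round by
$$e=\frac\gamma8+q+\max_Q\left(\eta-\frac\omega8\right).$$
Putting $x=z$ in (15) and using $\ell\le h_k$ gives $q+\eta(z)-\omega(z)/8\ge-\omega(z)/4\ge-\gamma/8$. Hence $e\ge0$. Applying (1) to $\omega$ and the vectors $-8w_t\xi_t$ gives
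$$\eta(x)-\frac{\omega(x)}8\le4\sum_tw_t^2\|\xi_t\|_*^2+\sum_tw_t\langle\xi_t,u_{t-1}-c_{t-1}\rangle.$$
Thus, with $p_t=u_{t-1}-c_{t-1}$ in (14),
$$0\le e\le\frac\gamma8+\sum_t\chi_t.\tag{16}$$

Now check $z$. If it is rejected, append the cut to $H$ and end the round. By (10) and $e\ge0$,
$$\Delta\Phi\ge\gamma/2\ge\gamma/4-e.\tag{17}$$

If $z$ is accepted, apply (2) to $F$ and $\phi=2(\ell+\eta)$, with $\bar s$ equal to the share not yet assigned. The gradient of $\phi$ is known, since it is a combination of the observed stochastic gradients. Give $z$ the resulting share $s$. The minimizer $x_s$ lies in $Q_\gamma$, so (15) applies to it, and everywhere on $Q$
$$\omega+2s(\ell+\eta)\ge\omega(x_s)+2s\left(h_k(z)-\frac\gamma{16}-q\right).$$
Since $\omega\ge0$ and $s\le1$, we also have
$$\omega-2s\eta\ge-2s\max_Q\left(\eta-\frac\omega8\right).$$
Averaging these inequalities and using $se\le e$ gives
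$$\omega+s\ell\ge sh_k(z)+\tfrac12\omega(x_s)-e.\tag{18}$$

Call the oracle again at the same points $y_1,\dots,y_B$, and denote the new noise by $\xi_t'$. Add $s\sum w_t(\nabla f(y_t)+\xi_t')$ to $\theta$. This vector is the gradient of
$$l=s\ell+\sum_t\langle sw_t\xi'_t,\cdot-u'_{t-1}\rangle,$$
where $u'_{t-1}$ are the points supplied by (1) for the model $\omega+s\ell$. We have $\Delta\Phi=\min(\omega+l)-l(x_*)$ and $\ell(x_*)\le\alpha_kf_*$. Therefore (1) and (18) yield
$$\Delta\Phi\ge s\big(h_k(z)-\alpha_kf_*\big)+\tfrac12\omega(x_s)-e-\sum_t\chi'_t,\tag{19}$$
where $\chi'_t$ has the form (14) with $p_t=s(x_*-u'_{t-1})$.

By (2), $\frac12\omega(x_s)=\gamma/4$ unless the round completes the stage. Summing (17) and (19) over the rounds and using (16) proves (13). The error $e$ is charged whatever the outcome of the check, so no term $\chi_t$ is selected after the fact.

**The estimate.** Sum (13) over the stages and use (4). Let $J$ be the total number of checks. Since $K\gamma\le R^2$, we get
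$$A\big(f(\bar x)-f_*\big)\le\left(\frac94-\frac J{8N}\right)R^2+\Xi_1+\Xi_2,\tag{20}$$
where the left side is read as zero if $A=0$, and
$$\Xi_1=\max_{j\ge0}\sum_{t\le j}w_t\langle\xi_t,p_t\rangle,\qquad\Xi_2=36\sum_tw_t^2(M^2+\|\xi_t\|_*^2).$$
The calls are now numbered through the whole run. In $\Xi_1$ the exceptional factor $S$ is replaced by 1. This is legitimate, because the sum with that factor is a convex combination of two consecutive partial sums. The partial sums in $\Xi_1$ then form a martingale.

In the first case there are at most $T$ gradient calls. In the second there are at most $2B\cdot25N\le100T$. By (14) and (11),
$$M^2\sum_tw_t^2\le\mu^2R^2,\qquad\mu^2=\frac{14400M^2R^2}{\varepsilon_f^2T}\le\frac1{324\lambda_\sigma}.$$

Under condition 2, the inequalities of Doob and Markov give
$$P(\Xi_1>R^2/2)\le36\mu^2,\qquad P(\Xi_2>R^2/4)\le288\mu^2.$$
Under condition 3, $\Xi_2\le72\mu^2R^2\le R^2/4$ almost surely, and the maximal Azuma–Hoeffding inequality gives
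$$P(\Xi_1>R^2/2)\le\exp\left(-\frac1{72\mu^2}\right).$$
In either case, with probability at least $1-\sigma$,
$$A\big(f(\bar x)-f_*\big)\le\left(3-\frac J{8N}\right)R^2.$$

If all stages were completed, then $A=3R^2/\varepsilon_f$ and (8) follows. Otherwise $J=25N$ and the right side is negative. Then $A>0$ and $f(\bar x)<f_*$, so (8) holds again. We have proved the following statement.

**Theorem 1.** *Let conditions 1 and 2 hold, and let a barrier with budget $N$ be given. The method achieves (8) with probability at least $1-\sigma$. It always uses at most $100T$ stochastic gradients, with $T$ given by (11), and at most $25N$ checks.*

The proof uses nothing about $x_*$ except B1. The theorem therefore remains true with any fixed point satisfying B1 in place of $x_*$, and its value in place of $f_*$.

## 4. Examples of barriers and the resulting complexity bounds

For a list of cuts $H$, put
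$$P_H=\{x\in Q:\ \langle a,x-z\rangle\le-\varepsilon_g\ \text{ for all }(z,a)\in H\}.$$
By (9), $x_*\in P_H$.

**Example 1 (the prox-function).** Suppose that $\|a\|_*\le M_g$ on $\mathcal A$. Let $b_H=4M_g^2d/\varepsilon_g^2$ on $P_H$, and $+\infty$ elsewhere. If $x\in P_{H'}$, then $\|x-z\|\ge\varepsilon_g/M_g$. So B3 follows from $d(x)+d(z)-2d(\frac{x+z}2)\ge\frac14\|x-z\|^2$. The budget is $\lceil4M_g^2R^2/\varepsilon_g^2\rceil$, the usual complexity of MD for the constraints alone. $\square$

**Example 2 (inscribed ellipsoids).** The geometry here is that of the method of Tarasov, Khachiyan and Erlikh [13], but we keep the centre of the ellipsoid as a variable. Passing to the affine hull, assume that $Q$ has an interior point. Fix $x^1\in Q$ and put
$$U=Q-Q,\qquad\Lambda=\sup_{a\in\mathcal A,\,u\in U}\langle a,u\rangle,$$
$$C_H=\{x\in x^1+2U:\ \langle a,x-z\rangle\le0\ \text{ for all }(z,a)\in H\}.$$
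In the setting of Example 1, $\Lambda\le3M_gR$. With $\mathbb B$ the Euclidean unit ball, define
$$\beta_H(x)=\sup\{\ln\det G:\ G\succ0,\ x+G\mathbb B\subset C_H\},\qquad b_H=9\big(\beta_\varnothing(x^1)-\beta_H\big).$$

The pairs $(x,G)$ with $G\succeq0$ and $x+G\mathbb B\subset C_H$ form a compact convex set. Hence $\beta_H$ is concave and upper semicontinuous, and the supremum is attained when finite. By symmetry, $\beta_\varnothing$ is largest at $x^1$, so $b_H\ge0$. Property B2 is clear.

For B1, put $\rho=\min\{1,\varepsilon_g/\Lambda\}$. By (9), $x_*+\rho U\subset C_H$. Scaling the largest ellipsoid of $2U$ by $\rho/2$ gives $b_H(x_*)\le9n\ln(2/\rho)$.

For B3, we may assume that $\beta_H(z)$ and $\beta_{H'}(x)$ are finite. Put $y=(x+z)/2$ and $v=(z-x)/2$. Since $9\ln(9/8)>1$, it suffices to show that
$$\Delta:=2\beta_H(y)-\beta_H(z)-\beta_{H'}(x)\ge\ln(9/8).$$
A linear change of variables does not affect $\Delta$. So let the two optimal ellipsoids be $z+\mathbb B$ and $x+G\mathbb B$, with $G=\operatorname{diag}(\lambda_i)$. Their Minkowski average contains $y+\frac12(I+G)\mathbb B$ and lies in $C_H$. Therefore
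$$\Delta\ge\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i}.$$
All terms are nonnegative, and the claim follows if some $\lambda_i\le1/2$.

Now let all $\lambda_i>1/2$. The support function $\pi$ of $C_H-y$ satisfies
$$\pi(u)-\langle u,v\rangle\ge\|u\|_2,\qquad \pi(u)+\langle u,v\rangle\ge\|Gu\|_2.$$
Hence $\pi\ge0$, and multiplying gives $\pi(u)^2\ge u^T(G+vv^T)u$. Thus $y+(G+vv^T)^{1/2}\mathbb B\subset C_H$, and
$$\Delta\ge\ln\Big(1+\sum_iv_i^2/\lambda_i\Big).$$
The new cutting hyperplane passes through $z$, so $z$ is not interior to $x+G\mathbb B$. This means $\sum v_i^2/\lambda_i^2\ge1/4$, and hence $\sum v_i^2/\lambda_i\ge1/8$. This proves B3. The budget is
$$N=\lceil9n\ln(2/\rho)\rceil.\qquad\square$$

**Example 3 (an arbitrary geometry).** Let $Q$ and $\mathcal A$ be arbitrary. Define $N_{\rm feas}(\delta)$ as the least number of checks, with tolerance $\delta$, that allows some randomized method to output $x\in Q$ with $g(x)\le\delta$. The method must succeed with probability at least $2/3$ for every feasible system with subgradients in $\mathcal A$ and every admissible choice of answers. We build a barrier whose budget is controlled by $N_{\rm feas}$.

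*A lower bound for feasibility.* Consider complete binary trees whose leaves carry points of a set $V\subset Q$ and whose inner nodes carry pairs $(a,\kappa)\in\mathcal A\times\mathbb R$. At each inner node, require $\langle a,\cdot\rangle\le\kappa$ at all leaves to its left and $\langle a,\cdot\rangle\ge\kappa+\delta$ at all leaves to its right. Let $D_\delta(V)$ be the largest depth of such a tree, with $D_\delta(\varnothing)=-1$, and put $D(\delta)=D_\delta(Q)$. This is the sequential fat-shattering dimension [14], and it is finite by compactness. We claim that
$$D(3\delta)\le6N_{\rm feas}(\delta).\tag{21}$$

Take a deepest tree for $3\delta$ and a uniformly random path in it. Use the inequalities along the path as constraints; the leaf satisfies all of them. Answer each check with the first constraint violated by more than $\delta$.

At any node, any point violates one of the two possible constraints by at least $3\delta/2$. Hence each check exposes on average at most two new turns of the path. Treat the output as one more check. If it is accepted, the whole path has been exposed, so $\frac23D(3\delta)\le2(N_{\rm feas}(\delta)+1)$. This gives (21) when $N_{\rm feas}(\delta)\ge1$. If $D(3\delta)\ge1$, a method with no checks succeeds with probability at most $1/2$, which settles the remaining case.

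*The barrier.* For a closed convex set $P\subset Q$, consider finite binary trees with leaves in $P$ and branching probabilities at the inner nodes. Each inner node is of one of two kinds.

- A *free node* has arbitrary branching probabilities.
- A *test* has probabilities $1/2,1/2$ and carries a pair $(a,\kappa)\in\mathcal A\times\mathbb R$. Every leaf to its left satisfies $\langle a,\cdot\rangle\le\kappa$. The *mean* of the leaves to its right satisfies $\langle a,\cdot\rangle\ge\kappa+\varepsilon_g/2$.

Let $X$ be the random leaf and $\tau$ the number of tests on the way to it. Let $\beta_P(x)$ be the supremum of $E\tau$ over trees with $EX=x$. It is nonnegative on $P$ and equals $-\infty$ elsewhere. It increases with $P$, and free nodes make it concave. Let $\bar\beta_P$ be its upper semicontinuous hull, and put
$$b_H=N-\bar\beta_{P_H},$$
where $N$ is a positive integer bounding $E\tau$ for all trees with leaves in $Q$. Then $b_H\ge0$, and B1 and B2 hold.

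For B3, let $z\in P_H$ and $x\in P_{H'}$. Take a tree over $P_{H'}$ with mean $x'$ near $x$, and a tree over $P_H$ with mean $z'$ near $z$. Attach them on the left and on the right of a new root carrying $(a,\langle a,z\rangle-\varepsilon_g)$. This root is a test once $z'$ is close enough to $z$. Hence
$$2\beta_{P_H}\left(\tfrac{x'+z'}2\right)\ge2+\beta_{P_{H'}}(x')+\beta_{P_H}(z').$$
Passing to upper limits gives B3.

*The budget.* Fix a tree with leaves in $Q$ and put $\bar\tau=E\tau$. Let $(a_t,\kappa_t)$ be the successive tests on the random path. Let $\nu_\delta$ count those with $\langle a_t,X\rangle\ge\kappa_t+\delta$. By Jensen's inequality, the conditional expectation of $(\langle a_t,X\rangle-\kappa_t-\varepsilon_g/4)_+$ at a test is at least $\varepsilon_g/8$. Therefore
$$\bar\tau\le\frac8{\varepsilon_g}\int_{\varepsilon_g/4}^\infty E\nu_\delta\,d\delta.\tag{22}$$

Fix $\delta$ and write $D=D(\delta)$. If $D=0$, then $\nu_\delta=0$, because every test has a leaf to its left. For $D\ge1$ we use Littlestone's predictor [15] and the experts of [16], in the manner of sequential $\varepsilon$-net arguments [17].

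An expert is indexed by a set $I\subset\{1,2,\dots\}$ with $|I|\le D$. It keeps a set $V$, initially $Q$. On arrival at the $t$-th test it forms
$$V^-=V\cap\{\langle a_t,\cdot\rangle\le\kappa_t\},\qquad V^+=V\cap\{\langle a_t,\cdot\rangle\ge\kappa_t+\delta\}.$$
Its default sign is that of the set with the larger $D_\delta$, and is minus in case of a tie. If $t\notin I$, it announces the default sign. If $t\in I$, it announces the opposite sign and replaces $V$ by the set with that sign. For nonempty $V$ this replacement lowers $D_\delta(V)$, since otherwise trees for $V^-$ and $V^+$ could be joined into a deeper tree for $V$.

Each expert starts with capital 1. Whenever it announces plus, its capital is doubled if the path turns right and is lost if the path turns left. The turns are fair, so the final capital $W_I$ has mean 1.

For a given path and its leaf $X$, build $I$ by including $t$ exactly when $X$ lies in the set with the non-default sign. Then $X\in V$ throughout, so $|I|\le D$ and $I\subset\{1,\dots,\tau\}$. This expert announces minus at every left turn, and plus at every test counted by $\nu_\delta$. Hence $W_I\ge2^{\nu_\delta}$.

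Enumerate the experts as $I_1,I_2,\dots$ in order of their largest elements, and put $W=\sum_jW_{I_j}/(j(j+1))$. Then $EW=1$. The expert just constructed has number
$$j\le\binom{\tau+D}D\le\big(e(1+\tau/D)\big)^D,$$
and $2^{\nu_\delta}\le2j^2W$. Taking logarithms and applying Jensen's inequality gives
$$E\nu_\delta\le1+2D\log_2\big(e(1+\bar\tau/D)\big)\le4D\big(1+\ln(1+\bar\tau/D)\big).\tag{23}$$
The right side increases with $D$.

Now suppose that, for some $N_1\ge2$ and $r\ge1$,
$$D(\delta)\le N_1(\varepsilon_g/\delta)^r\qquad\text{for all }\delta\ge\varepsilon_g/4.\tag{24}$$
Then $D(\delta)=0$ for $\delta>N_1^{1/r}\varepsilon_g$. For $u=\bar\tau/N_1$, inequalities (22) and (23) give
$$u\le32\int_{1/4}^{N_1^{1/r}}v^{-r}\big(1+\ln(1+u)+\ln(1+v^r)\big)\,dv.$$
If $r>1$, the right side is at most $C_r(1+\ln(1+u))$, so $u$ is bounded in terms of $r$ alone. If $r=1$, it is $O(\ln^2N_1+\ln N_1\ln(1+u))$, so $u=O(\ln^2N_1)$. Under (24) we may therefore take
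$$N=O_r(N_1)\quad(r>1),\qquad N=O(N_1\ln^2N_1)\quad(r=1).\qquad\square\tag{25}$$

Combining these barriers with Theorem 1 gives the main result.

**Theorem 2.** *Let conditions 1 and 2 hold, and let $T$ be given by (11). Problem (7) can be solved in the sense of (8) with at most $100T$ stochastic gradients and with either of the following numbers of checks.*

*(a) For any $Q$ and $\mathcal A$, it suffices to make $O\big(n\ln(2+\Lambda/\varepsilon_g)\big)$ checks.*

*(b) Suppose that $N_{\rm feas}(\delta)\le N_0(\varepsilon_g/\delta)^r$ for all $\delta\ge\varepsilon_g/12$, where $N_0\ge2$. Then $O_r(N_0)$ checks suffice if $r>1$, and $O(N_0\ln^2N_0)$ checks suffice if $r=1$.*

Indeed, (a) follows from Example 2. In (b), inequality (21) gives (24) with $N_1=6\cdot3^rN_0$. No relation is assumed between $\mathcal A$ and the norm used for the objective.

Both counts are optimal in the following sense. With $f\equiv0$ and $\sigma\le1/3$, every method needs $N_{\rm feas}(\varepsilon_g)$ checks. So (b) is sharp for $r>1$ whenever $N_0$ is of the order of $N_{\rm feas}(\varepsilon_g)$.

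For (a), let $Q$ and $\mathcal A$ be Euclidean unit balls. Bisection in each coordinate of $[0,n^{-1/2}]^n$ gives $D(\delta)\ge n\lfloor\log_2(1/(\delta\sqrt n))\rfloor$. By (21), $\Omega(n\ln(1/\varepsilon_g))$ checks are needed for $\varepsilon_g\le1/(36n)$.

With $g\equiv0$ the checks carry no information, and the classical lower bounds on the number of gradients apply [3, 12]. At fixed confidence on the Euclidean ball they have order $M^2R^2/\varepsilon_f^2$ in every dimension, and order $\sqrt{LR^2/\varepsilon_f}$ once $n$ is at least of that order.

Example 2 also gives exactly feasible solutions. Let a closed convex set $Y\subset Q$ be given by a separation oracle, and suppose that it contains $x^0+\rho_0U$ for some unknown $x^0$. Let $x_*$ minimize $f$ on $Y$, and suppose that $f$ varies on $Q$ by at most $V_f\ge\varepsilon_f$. Put $t=\varepsilon_f/V_f$. The point $x^t=(1-t)x_*+tx^0$ is $\varepsilon_f$-optimal, and $x^t+t\rho_0U\subset Y$. The depth of the cuts was used in Example 2 only for B1, which now holds at $x^t$ with $\rho=t\rho_0$. We obtain a $2\varepsilon_f$-optimal point of $Y$ with at most $100T$ gradients and
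$$O\left(n\ln\frac{2V_f}{\rho_0\varepsilon_f}\right)$$
separation calls in total. Up to a constant, this is the classical cost of minimizing one linear function over $Y$.

**Example 4 (sparse constraints on the simplex).** Consider constraints of the kind studied in [1],
$$\varphi_i(\langle a_i,x\rangle)\le0,\qquad i=1,\dots,m,$$
on the unit simplex $Q$ with $n\ge2$. The functions $\varphi_i$ are convex and 1-Lipschitz. Each row $a_i$ has at most $s_n$ nonzero entries, all in $[-1,1]$, and the columns are unrestricted. We may take $\mathcal A=\sqrt{s_n}\,\mathbb B$.

A rate close to $1/\varepsilon$ for a single deterministic oracle in this geometry was recently obtained in [18, 19]. We follow the mean-width idea of [19] to verify (24).

Let $\Gamma$ be a standard Gaussian vector and put $\mathrm w(V)=E\sup_{x\in V}\langle\Gamma,x\rangle$. Take an inner node $(a,\kappa)$ of a tree from the definition of $D(\delta)$, with sets of leaves $V^-$ and $V^+$. Let $\psi$ be the support function of $V^+$ minus that of $V^-$. Then
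$$\mathrm w(V^-\cup V^+)=\tfrac12\big(\mathrm w(V^-)+\mathrm w(V^+)\big)+\tfrac12E|\psi(\Gamma)|.$$
In the direction of $a$, the function $\psi$ grows with slope at least $\delta/\sqrt{s_n}$. Reflecting $\Gamma$ in $a^\perp$ therefore gives $E|\psi(\Gamma)|\ge\delta\sqrt{2/(\pi s_n)}$.

Each level of the tree thus adds at least $\delta/\sqrt{2\pi s_n}$ to the width. Since $\mathrm w(Q)\le\sqrt{2\ln n}$,
$$D(\delta)\le\frac{4\sqrt{s_n\ln n}}\delta.$$

Use the $\ell_1$ norm and the entropy prox-function for the objective, with $L=0$ and condition 3. For $\varepsilon_g\le1$, Theorem 1 and (25) solve the problem with
$$O\left(1+\frac{M^2\ln n}{\varepsilon_f^2}\ln\frac e\sigma\right)\ \text{ gradients}\qquad\text{and}\qquad O\left(\frac{\sqrt{s_n\ln n}}{\varepsilon_g}\ln^2\frac{4s_n\ln n}{\varepsilon_g}\right)\ \text{ checks}.$$
For $\varepsilon_f=\varepsilon_g=\varepsilon$ and bounded $s_n$, a violated row is sought about $1/\varepsilon$ times instead of $1/\varepsilon^2$ times. $\square$

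We end with the limits of these results. The objective is sampled throughout $Q$, including at infeasible points, and the subgradients of the constraints are exact. In Example 2 one may replace $U$ by a symmetric box containing it, which changes only $\Lambda$. The barrier is then the value of an explicit log-determinant program with $O(n^2)$ variables. For the barrier of Examples 3 and 4 we claim no efficient implementation. Finally, when $N_{\rm feas}(\delta)$ grows more slowly than $1/\delta$ and the bound (a) is not sharp, we do not know whether $O(N_{\rm feas}(\varepsilon_g))$ checks are compatible with the optimal number of gradients.
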